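# Gauss–Bonnet Bounds on the Length Lost by Linear-Projection Diffusion on Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear-projection diffusion (LPD) carries a tangent vector along a random walk by projecting it from each tangent space onto the next. We show that on a closed surface $\mathcal M$ with Euler characteristic $\chi\neq0$, the vector loses length exponentially fast even in the continuous limit. The same holds for every smooth, positive semi-definite transport rule that is independent of the diffusion scale and is the identity on the diagonal. The two almost sure decay rates $\gamma_1\le\gamma_2$ satisfy
$$\frac1{\gamma_1}+\frac1{\gamma_2}\le\frac{\operatorname{Area}(\mathcal M)}{\pi|\chi|}.$$
An explicit rule attains equality on every such orientable surface, while LPD attains it only on round spheres. Under a curvature pinching condition, we also prove the optimal bound $\gamma_1\ge2\pi|\chi|/\operatorname{Area}(\mathcal M)$ and determine its equality cases, which include LPD on non-round convex surfaces.

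*Keywords:* Diffusion maps, super-kernel, vector diffusion, Lyapunov exponent, Gauss–Bonnet theorem

## 1. Introduction

Kernel methods such as diffusion maps [5] describe data on a manifold by scalar affinities between points. When tangent spaces are also available, each affinity can be multiplied by a matrix that moves vectors between them. The resulting block matrix is called a super-kernel.

Two choices of these matrices are prominent. Vector diffusion maps [15] use orthogonal matrices, which preserve length. Linear-projection diffusion (LPD) [14, 17] uses projections, which make the super-kernel positive semi-definite for every dataset and scale. Its generator differs from the connection Laplacian by an extrinsic curvature term (see, e.g., [1]).

Wolf and Averbuch [17, Section 4.2] introduced the LPD process, in which one vector is repeatedly projected along a random trajectory. They noted that the vector shrinks, and argued that this effect disappears in the continuous limit. The argument overlooks the number of steps: a step of duration $\varepsilon$ loses a fraction of order $\varepsilon$, and there are $t/\varepsilon$ steps. On the unit sphere, in our normalization, the limiting length is $e^{-t}$.

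In this paper, we ask how far this loss can be reduced by changing the embedding, or by replacing the projections with another smooth, scale-independent, positive semi-definite rule. On a closed surface of area $|\mathcal M|$ there are two almost sure decay rates, $\gamma_1\le\gamma_2$. We prove that their *harmonic* mean is at least $2\pi|\chi|/|\mathcal M|$ when $\chi\ne0$. The constant is optimal on every such orientable surface. Consequently, even the slower rate exceeds $\pi|\chi|/|\mathcal M|$, with no assumptions on curvature or codimension.

Under a pinching condition, we raise the bound on $\gamma_1$ to the optimal value $2\pi|\chi|/|\mathcal M|$. For LPD in $\mathbb R^3$, the condition says that the principal curvatures are positive with ratio at most two. We do not determine whether this stronger bound holds without pinching.

The corresponding bound on the *arithmetic* mean is essentially known. That mean is a normalized Dirichlet energy, so the bound is the classical comparison of energy with degree [7], which appears in band theory as the trace inequality [13]. It says nothing about $\gamma_1$, since all the loss could fall on one direction. A pointwise bound does not help either, because the damping can have a null direction. The spectrum of the LPD operator obeys no such topological bound (Proposition 4.8).

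The closest earlier work that we know is by Burdzy, Chen and Jones [4]. For reflected Brownian motion in a planar domain, they found a Lyapunov exponent that is the sum of an Euler characteristic term and a projection loss, and asked whether it can be negative. For flat bundles, degrees of holomorphic subbundles give lower bounds on growth [6, 8], whereas we bound decay from below. We use the Furstenberg–Khasminskii formula [2] and, as in [3], relate exponents to derivatives of a stationary measure.

Section 2 defines the transport rules, and Section 3 defines the process and its rates. Section 4 proves the bounds, and Section 4.4 gives the extremal examples.

## 2. Manifold representation

Throughout, $\mathcal M\subseteq\mathbb R^m$ is a smooth, closed, connected surface with Euler characteristic $\chi$. Functions on $\mathcal M$ are integrated with respect to area.

**Definition 2.1** (Positive transport rule)**.** *A positive transport rule is a family of linear maps $R_{xy}:T_y(\mathcal M)\to T_x(\mathcal M)$, smooth on $\mathcal M\times\mathcal M$, such that $R_{xx}=I$, $R_{yx}=R_{xy}^T$, and*
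$$\sum_{i,j}\langle v_i,R_{x_ix_j}v_j\rangle\ge0$$
*for every finite set of vectors $v_i\in T_{x_i}(\mathcal M)$.*

By the Schur product theorem, this makes the super-kernel $(e^{-\|x_i-x_j\|^2/4\varepsilon}R_{x_ix_j})$ positive semi-definite for every dataset and every $\varepsilon>0$. Letting $\varepsilon\to\infty$ shows that the condition is also necessary. The LPD rule is $R_{xy}=O_x^TO_y$, where $O_x$ is the inclusion of $T_x(\mathcal M)$ in $\mathbb R^m$.

The function $\langle v,R_{xy}v'\rangle$ is a smooth positive semi-definite kernel on the tangent bundle, so it has a smooth feature map into a real Hilbert space [16, Chapter 4]. This map is linear on each fiber. Thus $R_{xy}=U_x^*U_y$ for a smooth family of linear isometries $U_x$. For a vector field $v$, write
$$\partial_X(Uv)=U\nabla_Xv+B_Xv,\qquad B_Xv\perp\operatorname{range}U. \tag{2.1}$$
This defines a metric connection $\nabla$ and a tensor $B$. In a local orthonormal frame $e_1,e_2$, define the *damping* $Q$ and the *curvature* $\kappa$ by
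$$Q\triangleq B_{e_1}^*B_{e_1}+B_{e_2}^*B_{e_2},\qquad \nabla e_1=\omega\,e_2,\qquad \kappa\triangleq-d\omega(e_1,e_2).$$
For LPD, $\nabla$ is the Levi-Civita connection, $B$ is the second fundamental form, and $\kappa$ is the Gauss curvature. Lemma 2.2 gives the two properties on which our bounds rest.

**Lemma 2.2.** *Every positive transport rule satisfies $\int\kappa=2\pi\chi$ and $\kappa^2\le\det Q$.*

*Proof.* The first claim is the Gauss–Bonnet–Chern formula, which holds for every metric connection. Differentiating $\omega=\langle d(Ue_1),Ue_2\rangle$ gives
$$\kappa=\langle B_{e_1}e_1,B_{e_2}e_2\rangle-\langle B_{e_2}e_1,B_{e_1}e_2\rangle. \tag{2.2}$$
By Cauchy–Schwarz, $\kappa^2\le Q_{11}Q_{22}$. Now choose a frame that diagonalizes $Q$ at the given point. $\square$

## 3. Diffusion of tangent vectors

We use the Gaussian transition probabilities of [5] with uniform sampling, $p_\varepsilon(x,y)\propto e^{-\|x-y\|^2/4\varepsilon}$. They satisfy
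$$\int p_\varepsilon(x,y)f(y)\,dy=f(x)+\varepsilon\Delta f(x)+o(\varepsilon), \tag{3.1}$$
uniformly in $x$ and for $f$ in bounded subsets of $C^4$, where $\Delta=\operatorname{div}\operatorname{grad}$. Let $x_0,x_1,\ldots$ be the stationary chain, and propagate a unit vector $v_0$ by $v_{j+1}=R_{x_{j+1}x_j}v_j$. Each step takes time $\varepsilon$.

### 3.1. Infinitesimal generator

Let $\Delta_H$ be the horizontal lift of $\Delta$ by $\nabla$. Proposition 3.1 identifies the continuous process by a standard diffusion approximation.

**Proposition 3.1.** *If the initial laws converge, then $(x_{\lfloor t/\varepsilon\rfloor},v_{\lfloor t/\varepsilon\rfloor})$ converges in law to the diffusion with generator $\Delta_H-\langle Qv,\partial_v\rangle$. Its base point $X_t$ has generator $\Delta$, and its vector solves $\dot v=-Qv$ in a frame that is $\nabla$-parallel along $X_t$. The same holds for two vectors propagated together.*

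*Proof.* Let $v(s),v'(s)$ be parallel along a geodesic $y(s)$ with $y(0)=x$ and $\dot y(0)=X$. Put $V=Uv$ and $V'=Uv'$. By Eq. 2.1, $\langle\dot V',V\rangle=0$, so $\langle\ddot V',V\rangle=-\langle\dot V',\dot V\rangle$. Hence
$$\langle v'(s),R_{y(s)x}v(0)\rangle=\langle v'(0),v(0)\rangle-\tfrac{s^2}2\langle B_Xv'(0),B_Xv(0)\rangle+O(s^3).$$
Applying Eq. 3.1 to $y\mapsto f(y,R_{yx}v)$ shows that the discrete generators converge uniformly to the stated one, for smooth $f$ on the compact set $\{|v|\le1\}$. The limit is a stochastic differential equation with smooth coefficients, so its martingale problem has a unique solution. These two facts imply convergence in law [9, Section 4.8]. The calculation for two vectors is identical. $\square$

### 3.2. Decay rates

Let $X_0$ be uniformly distributed, and let $\Phi_t$ be the linear map $v_0\mapsto v_t$ of the continuous process, with singular values $s_1\ge s_2$.

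**Definition 3.2** (Decay rates)**.** *The decay rates are $\gamma_i\triangleq-\lim_{t\to\infty}t^{-1}\log s_i(\Phi_t)$. The rates $\gamma_i^\varepsilon\in[0,\infty]$ of the discrete process are defined in the same way.*

By the Kingman and Oseledets theorems [2, Chapter 3], these limits exist almost surely and are deterministic. Almost surely, every nonzero vector in the continuous process decays at rate $\gamma_1$ or $\gamma_2$. Taking determinants gives
$$\gamma_1+\gamma_2=\frac1{|\mathcal M|}\int\operatorname{tr}Q. \tag{3.2}$$

**Lemma 3.3.** *As $\varepsilon\to0$, $\liminf\gamma_1^\varepsilon\ge\gamma_1$ and $\liminf(\gamma_1^\varepsilon+\gamma_2^\varepsilon)\ge\gamma_1+\gamma_2$.*

*Proof.* By subadditivity, $j\varepsilon\gamma_1^\varepsilon\ge\mathbb E[-\log\|R_{x_jx_{j-1}}\cdots R_{x_1x_0}\|]$. The function $-\log\|\cdot\|$ is nonnegative and lower semicontinuous on contractions. With $j=\lfloor t/\varepsilon\rfloor$, Proposition 3.1 therefore gives $\liminf\gamma_1^\varepsilon\ge t^{-1}\mathbb E[-\log\|\Phi_t\|]$. Let $t\to\infty$. For the second claim, replace the norm by $|\det|$. $\square$

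## 4. Lower bounds on the loss of length

In Sections 4.1–4.3, we assume $\chi\ne0$. Lifting $\nabla$, $Q$ and the process to the orientation cover doubles $|\mathcal M|$ and $\chi$ and preserves the rates, so we may take $\mathcal M$ to be oriented. Put $\tau=\operatorname{sign}\chi$ and $k=\tau\kappa$. Then $\int k=2\pi|\chi|$.

### 4.1. Moments of the direction

Write a unit vector as $u=\cos\theta\,e_1+\sin\theta\,e_2$ in an oriented frame, and put $\xi=e^{2i\theta}$. Then
$$\langle Qu,u\rangle=h+\operatorname{Re}(\bar q\xi),\qquad h\triangleq\tfrac12\operatorname{tr}Q,\qquad q\triangleq\tfrac12(Q_{11}-Q_{22})+iQ_{12}.$$
Lemma 2.2 becomes
$$h^2\ge k^2+|q|^2. \tag{4.1}$$
Regard the tangent bundle as a complex line bundle, and let $L$ be its square. Then $q$ is a section of $L$, and the connection on $L^n$ is $D=d+2in\omega$. We write $D_j=D_{e_j}$, and $\|\cdot\|$ now denotes the $L^2$ norm.

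By Proposition 3.1, the direction $u_t=v_t/|v_t|$ is a diffusion on the unit tangent bundle with generator
$$\mathcal A=\Delta_H+\operatorname{Im}(\bar q\xi)\,\partial_\theta .$$
By compactness, it has an ergodic stationary probability measure $\nu$, whose projection to $\mathcal M$ is uniform. Define the conditional moments
$$w_n(x)\triangleq\mathbb E_\nu[\xi^n\mid x].$$
These are sections of $L^n$ with $|w_n|\le1$ and $w_0=1$. Lemma 4.1 relates them to each other and to the rates.

**Lemma 4.1.** *The moments belong to $W^{2,2}$ and satisfy*
$$D^*Dw_n=n(\bar qw_{n+1}-qw_{n-1}),\qquad n\ge1. \tag{4.2}$$
*Moreover,*
$$\int h=\tfrac12|\mathcal M|(\gamma_1+\gamma_2),\qquad \Big|\int\operatorname{Re}(\bar qw_1)\Big|=\tfrac12|\mathcal M|(\gamma_2-\gamma_1). \tag{4.3}$$

*Proof.* For a smooth section $f$ of $L^n$, the function $\bar f\xi^n$ is independent of the frame. The horizontal lift of $X$ is $X-\omega(X)\partial_\theta$, so
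$$\mathcal A(\bar f\xi^n)=-\overline{D^*Df}\,\xi^n+n\bar f(\bar q\xi^{n+1}-q\xi^{n-1}).$$
Its $\nu$-integral vanishes, which is Eq. 4.2 in the sense of distributions. The right-hand side of Eq. 4.2 is bounded, so elliptic regularity gives $w_n\in W^{2,2}$.

We have $\frac d{dt}\log|v_t|=-\langle Qu_t,u_t\rangle$. By the ergodic theorem, $|\mathcal M|^{-1}\int(h+\operatorname{Re}(\bar qw_1))$ equals $\gamma_1$ or $\gamma_2$. Together with Eq. 3.2, this gives Eq. 4.3. $\square$

Curvature enters through a weighted form of the Bochner–Kodaira identity. For a section $f$ of $L^n$, put $\rho=|f|$. Where $f\ne0$, define a real one-form $\varphi$ by $Df=(d\rho/\rho+i\varphi)f$. With $\bar D\triangleq D_1+i\tau D_2$, we have
$$|Df|^2=|d\rho|^2+\rho^2|\varphi|^2=|\bar Df|^2+2\tau\rho\,(d\rho\wedge\varphi)(e_1,e_2). \tag{4.4}$$

**Lemma 4.2.** *If $f$ is smooth and $\psi(\rho)/\rho^2$ is a Lipschitz function of $\rho\in[0,\max|f|]$, then*
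$$\tau\int_{\{f\ne0\}}\psi'(\rho)\,d\rho\wedge\varphi=2n\int k\,\psi(\rho). \tag{4.5}$$
*For every $W^{1,2}$ section $f$ of $L^n$,*
$$\|Df\|^2=\|\bar Df\|^2+2n\int k|f|^2. \tag{4.6}$$

*Proof.* The Lipschitz one-form $\psi(\rho)\rho^{-2}\operatorname{Im}(\bar fDf)$ equals $\psi(\rho)\varphi$ where $f\ne0$, and there $d\varphi(e_1,e_2)=-2n\kappa$. Its differential vanishes almost everywhere on $\{f=0\}$, as does $Df$. Stokes' theorem gives Eq. 4.5. Taking $\psi(\rho)=\rho^2$ and using Eq. 4.4 gives Eq. 4.6, which extends to $W^{1,2}$ by density. $\square$

### 4.2. The harmonic mean of the rates

Theorem 4.3 is the general bound. Corollary 4.4 transfers it to the discrete process.

**Theorem 4.3.** *Let $\mathcal M$ be a closed connected surface with $\chi\ne0$. For every positive transport rule, $\gamma_1>0$ and*
$$\frac1{\gamma_1}+\frac1{\gamma_2}\le\frac{|\mathcal M|}{\pi|\chi|}. \tag{4.7}$$
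*Equality holds if and only if $Q=(\operatorname{sign}\chi)\kappa I$. For the LPD rule, this happens only on round spheres.*

*Proof.* Put $w=w_1$, $\rho=|w|$ and $s=1-\rho^2$. Then
$$|w_2-w^2|=\big|\mathbb E_\nu[(\xi-w)^2\mid x]\big|\le s,$$
so $|w_2\bar w-w|\le2\rho s$. Pairing Eq. 4.2 for $n=1$ with $w$, and using Eq. 4.6, we obtain
$$2\int k\rho^2\le\|Dw\|^2=\int\operatorname{Re}\big(\bar q(w_2\bar w-w)\big)\le2\int|q|\rho s. \tag{4.8}$$

Fix $\sigma\in[0,1]$. Cauchy–Schwarz gives $(2+\sigma s)^2\le(2+s)(2+\sigma^2s)$. Since $\rho^2(2+s)=1+\rho^2-s^2$, it follows that
$$\sigma^2\rho^2(2+\sigma s)^2\le\sigma^2(1+\rho^2)(2+\sigma^2s)=(1+\sigma^2)^2-(1-\sigma^2\rho^2)^2.$$
By Eq. 4.1 and Cauchy–Schwarz again,
$$(1-\sigma^2\rho^2)k+\sigma\rho(2+\sigma s)|q|\le(1+\sigma^2)h. \tag{4.9}$$
This inequality is strict wherever $\sigma$, $s$ and $h$ are all positive.

Put $H=\int h$ and $J=|\int\operatorname{Re}(\bar qw)|$. Then $H\ge2\pi|\chi|>0$ and $J\le\int|q|\rho\le H$. Integrate Eq. 4.9. The coefficient of $\sigma^2$ on the left is nonnegative by Eq. 4.8, so
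$$2\pi|\chi|\le(1+\sigma^2)H-2\sigma J.$$
Choosing $\sigma=J/H$ and using Eq. 4.3 yields
$$2\pi|\chi|\le\frac{H^2-J^2}H=|\mathcal M|\,\frac{2\gamma_1\gamma_2}{\gamma_1+\gamma_2}.$$
This proves $\gamma_1>0$ and Eq. 4.7.

Suppose that equality holds and $J>0$. Then $s=0$ almost everywhere on $\{h>0\}$. Equation 4.8 gives $Dw=0$. A nonzero parallel section forces $\kappa\equiv0$, contradicting $\chi\ne0$. Thus $J=0$ and $\int h=\int k$, so Eq. 4.1 gives $Q=kI$. Conversely, if $Q=kI$, then both rates equal $2\pi|\chi|/|\mathcal M|$.

For LPD, write $B_{ij}=B_{e_i}e_j$. By Eq. 2.2,
$$\operatorname{tr}Q-2\kappa=|B_{11}-B_{22}|^2+4|B_{12}|^2,\qquad \operatorname{tr}Q+2\kappa=|B_{11}+B_{22}|^2.$$
If $\chi>0$, equality makes $\mathcal M$ totally umbilic, hence a round sphere. If $\chi<0$, it makes $\mathcal M$ minimal, which is impossible for a closed surface in $\mathbb R^m$. $\square$

Intuitively, a vector can reduce its loss by aligning with the weakly damped direction, and $\rho$ measures this alignment. Curvature scatters the directions of vectors that arrive along different paths. Equation 4.8 bounds from below the damping needed to keep them aligned.

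**Corollary 4.4.** *Under the assumptions of Theorem 4.3, $\liminf_{\varepsilon\to0}\gamma_1^\varepsilon\ge\gamma_1>\pi|\chi|/|\mathcal M|$, and*
$$\limsup_{\varepsilon\to0}\Big(\frac1{\gamma_1^\varepsilon}+\frac1{\gamma_2^\varepsilon}\Big)\le\frac{|\mathcal M|}{\pi|\chi|}.$$

*Proof.* The first claim follows from Lemma 3.3 and Eq. 4.7, since $\gamma_2<\infty$. Let $g_1\le g_2$ be limits of the discrete rates along a subsequence. Then $g_1\ge\gamma_1$ and $g_1+g_2\ge\gamma_1+\gamma_2$. If $g_2\ge\gamma_2$, we are done. Otherwise,
$$\frac1{g_2}-\frac1{\gamma_2}=\frac{\gamma_2-g_2}{g_2\gamma_2}\le\frac{g_1-\gamma_1}{g_1\gamma_1}=\frac1{\gamma_1}-\frac1{g_1}.\qquad\square$$

### 4.3. The slower rate under pinching

The preceding proof used one moment equation. Theorem 4.5 uses all of them to gain a factor of two in the bound on $\gamma_1$. Suppose that $\kappa$ has no zeros, so that $k>0$, and define
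$$h_0\triangleq\sqrt{k^2+|q|^2},\qquad\lambda\triangleq\tfrac12(h_0+k),\qquad\mu\triangleq-\frac q{2\lambda}.$$
Then $\mu$ is a smooth section of $L$ with $|\mu|<1$, and
$$h_0=\lambda(1+|\mu|^2),\qquad k=\lambda(1-|\mu|^2),\qquad q=-2\lambda\mu. \tag{4.10}$$

**Theorem 4.5.** *Consider a positive transport rule on a closed connected surface, and suppose that $\kappa$ has no zeros.*

1. *If $\operatorname{tr}Q\le\frac52|\kappa|$ everywhere, then $\gamma_1\ge2\pi|\chi|/|\mathcal M|$. Equality requires $\det Q=\kappa^2$ and $\bar D\mu=0$.*
2. *If $\det Q=\kappa^2$ and $\bar D\mu=0$, then $\gamma_1=2\pi|\chi|/|\mathcal M|$, with or without the pinching condition in Part 1.*

*Proof.* The bracket of the horizontal lifts of $e_1,e_2$ has vertical component $\kappa\partial_\theta\ne0$. By Hörmander's theorem [10], $\nu$ has a smooth density. Hence $w_n$ and $Dw_n$ decay faster than every power of $n$, and all series below converge absolutely.

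Put $J_n=\int\operatorname{Re}(\bar qw_{n+1}\bar w_n)$. Equation 4.2 gives
$$\tfrac1n\|Dw_n\|^2=J_n-J_{n-1}. \tag{4.11}$$
Summing shows that $J_0\le0$. By Eq. 4.3, therefore, $|\mathcal M|\gamma_1=\int h+J_0$.

*Step 1: a saddle-point formula.* For rapidly decreasing sequences of $W^{1,2}$ sections $z_n$ of $L^n$ with $z_0=1$, define
$$\mathcal F(z)=\int h+2\sum_{n\ge0}(-1)^n\int\operatorname{Re}(\bar qz_{n+1}\bar z_n)+\sum_{n\ge1}\frac{(-1)^{n+1}}n\|Dz_n\|^2.$$
By Eq. 4.2, the sequence $(w_n)$ is a critical point of $\mathcal F$. By Eq. 4.11, its value there is $\int h+J_0$. The terms containing $q$ couple only indices of opposite parity. Thus, if $z_n=w_n$ for all odd $n$,
$$\mathcal F(z)=|\mathcal M|\gamma_1-\sum_{n=2,4,\ldots}\tfrac1n\|D(z_n-w_n)\|^2\le|\mathcal M|\gamma_1. \tag{4.12}$$
Put $w=w_1$, $\rho=|w|$, $t=\min(\rho,\frac12)$ and $\zeta=tw/\rho$, with $\zeta=0$ where $w=0$. We choose $z_n=\zeta^n$ for even $n$.

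*Step 2: the derivative terms.* For odd $n\ge3$, Eq. 4.6 gives $\frac1n\|Dw_n\|^2\ge2\int k|w_n|^2$. The remaining derivative terms have integrand
$$|Dw|^2-c(t)|D\zeta|^2,\qquad c(t)=\sum_{n=2,4,\ldots}nt^{2n-2}=\frac{2t^2}{(1-t^4)^2}\le\frac{128}{225}.$$
Define
$$\psi(\rho)=t^2-\frac{t^4}{1-t^4}+\frac35(\rho-t).$$
For $\rho\le\frac12$, the integrand is $(1-c(\rho))|Dw|^2$, and $\psi'=2\rho(1-c(\rho))$. For $\rho>\frac12$, we have $\psi'=\frac35$, and the integrand is
$$|d\rho|^2+\big(\rho^2-\tfrac{32}{225}\big)|\varphi|^2\ge|d\rho|^2+\tfrac9{100}|\varphi|^2.$$
In both cases it is at least $\psi'|d\rho||\varphi|$ almost everywhere. By Eq. 4.5, its integral is at least $2\int k\psi(\rho)$.

*Step 3: the remaining terms.* At each point, choose a frame in which $w=\rho$. For odd $n\ge3$, the terms involving $w_n$ are now
$$2t^{n-1}\operatorname{Re}\big(\bar w_n(q-\bar qt^2)\big)+2k|w_n|^2\ge-\frac{t^{2n-2}|q-\bar qt^2|^2}{2k}.$$
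Summing, we obtain
$$|\mathcal M|\gamma_1-2\pi|\chi|\ge\int(h-h_0)+\int Z(\rho), \tag{4.13}$$
where
$$Z(\rho)=h_0-k+2\rho(1-t^2)\operatorname{Re}q+2k\psi(\rho)-\frac{t^4}{1-t^4}\,\frac{|q-\bar qt^2|^2}{2k}.$$
The pinching condition and Eq. 4.1 give $|q|\le\frac34k$ and $|\mu|\le\frac13$. For $\rho\le\frac12$, substitute Eq. 4.10 and use the identities
$$|\mu|^2-2\rho(1-\rho^2)\operatorname{Re}\mu+(1-|\mu|^2)\rho^2=(1-\rho^2)|\rho-\mu|^2+\rho^4,$$
$$(1-|\mu|^2)(\rho^4-|\mu|^2)+|\mu-\bar\mu\rho^2|^2=|\rho^2-\mu^2|^2.$$
The result is
$$Z(\rho)=2\lambda|\rho-\mu|^2\left(1-\rho^2-\frac{\rho^4}{1-\rho^4}\,\frac{|\rho+\mu|^2}{1-|\mu|^2}\right).$$
The last factor is at least $\frac34-\frac1{15}\cdot\frac{25}{32}>0$. For $\rho>\frac12$,
$$Z(\rho)-Z(\tfrac12)=(\rho-\tfrac12)\big(\tfrac32\operatorname{Re}q+\tfrac65k\big)\ge(\rho-\tfrac12)\big(\tfrac65-\tfrac98\big)k>0.$$
Thus $Z\ge0$, with equality only where $w=\mu$. Since $h\ge h_0$, Eq. 4.13 proves the bound.

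*Step 4: equality.* Equality forces $h=h_0$, that is, $\det Q=\kappa^2$. It also forces $w=\mu$. By Eq. 4.4, the amount discarded in the last estimate of Step 2 is then $\int(1-c(|\mu|))|\bar D\mu|^2$, so $\bar D\mu=0$.

For Part 2, polarizing Eq. 4.6 gives $D^*D\mu^n=2nk\mu^n$. By Eq. 4.10, the sequence $\mu^n$ solves Eq. 4.2. Hence so does $\eta_n=w_n-\mu^n$, with $\eta_0=0$. Summing the analogue of Eq. 4.11 gives $\sum\frac1n\|D\eta_n\|^2=0$. Since $k>0$, Eq. 4.6 implies $\eta_n=0$. Therefore
$$|\mathcal M|\gamma_1=\int\big(h_0+\operatorname{Re}(\bar q\mu)\big)=\int k=2\pi|\chi|.\qquad\square$$

In the equality case, the moments $w_n=\mu^n$ are those of a wrapped Cauchy law. Cauchy laws are a classical source of exactly solvable random models [12].

### 4.4. Demonstration of sharpness

Proposition 4.6 shows that the constant in Theorem 4.3 cannot be improved. In positive genus, the optimal rule is given by the classical normalized Bergman kernel.

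**Proposition 4.6.**

1. *Every closed connected orientable surface has a positive transport rule with $\gamma_1=\gamma_2=2\pi|\chi|/|\mathcal M|$.*
2. *In every genus $g\ge2$, some embedded surface in $\mathbb R^3$ has LPD rates satisfying*
$$\frac1{\gamma_1}+\frac1{\gamma_2}>\frac{|\mathcal M|}{\pi(|\chi|+8)}.$$

*Proof.* In genus zero, take a conformal diffeomorphism $F:\mathcal M\to S^2$ with scale factor $a$, and put $U=a^{-1}dF$. Then $B_Xv=-a\langle X,v\rangle F$, so $Q=a^2I=\kappa I$.

In genus $g\ge1$, take an orthonormal basis $\alpha_1,\ldots,\alpha_g$ of holomorphic one-forms. These have no common zero. Put
$$U_xv=a(x)\big(\alpha_1(v),\ldots,\alpha_g(v)\big)\in\mathbb C^g=\mathbb R^{2g},$$
where $a>0$ makes $U_x$ an isometry. Locally, $Uv=a\,dz(v)F(z)$ with $F$ holomorphic. Hence $B_Xv=a\,dz(X)\,dz(v)(F')^\perp$, where $\perp$ denotes the component orthogonal to $\mathbb CF$. With $b=B_{e_1}e_1$, this gives $B_{e_1}e_2=B_{e_2}e_1=ib$ and $B_{e_2}e_2=-b$. Thus $Q=2|b|^2I=-\kappa I$. In both cases $Q$ is scalar, and Eq. 3.2 proves Part 1.

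In every genus there is an embedded surface in $\mathbb R^3$ whose Willmore energy $W=\frac14\int|B_{11}+B_{22}|^2$ is less than $8\pi$ [11]. For it,
$$|\mathcal M|(\gamma_1+\gamma_2)=4W-4\pi\chi<4\pi(|\chi|+8).$$
Part 2 follows from $\gamma_1^{-1}+\gamma_2^{-1}\ge4/(\gamma_1+\gamma_2)$. $\square$

Unlike Theorem 4.3, Theorem 4.5 has non-round extremal surfaces for LPD.

**Proposition 4.7.** *For $0<|\beta|<1$, let $\mathcal M_\beta\subset\mathbb R^3$ be the surface*
$$x^2+y^2+\frac{1-\beta^2}{\beta^2}\sinh^2\frac{\beta z}{1+\beta}=1.$$
*It is strictly convex and not round, and its LPD process satisfies $\gamma_1|\mathcal M_\beta|=4\pi$. It satisfies the pinching condition when $|\beta|\le\frac13$.*

*Proof.* Let $r$ be the distance from the axis. Differentiating the equation shows that the radial component of the unit normal is $N=(1+\beta)r/(1+\beta r^2)$. The principal curvatures along meridians and parallels are
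$$k_1=\frac{dN}{dr}=\frac{(1+\beta)(1-\beta r^2)}{(1+\beta r^2)^2},\qquad k_2=\frac Nr=\frac{1+\beta}{1+\beta r^2}.$$
They are positive, they differ away from the poles, and their ratio lies in $[\frac12,2]$ when $|\beta|\le\frac13$.

With $e_1$ along the meridians, $Q=\operatorname{diag}(k_1^2,k_2^2)$, so $\det Q=\kappa^2$. In this frame, $\mu=(k_2-k_1)/(k_2+k_1)=\beta r^2$. Thus $\mu$ is $\beta$ times the square of the vector field $re_1$. This field satisfies $\nabla_X(re_1)=(e_1r)X$, which gives $\bar D\mu=0$. Part 2 of Theorem 4.5 applies. $\square$

Finally, we examine the scope of Theorem 4.3. The definitions of rules and rates extend verbatim to dimension $d$.

**Proposition 4.8.**

1. *For LPD on tori in $\mathbb R^4$, $\gamma_1|\mathcal M|$ can be arbitrarily small.*
2. *On convex surfaces in $\mathbb R^3$, the product of $|\mathcal M|$ and the lowest eigenvalue of the LPD generator $\nabla^*\nabla+Q$ can be arbitrarily small.*
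3. *On the unit sphere $S^d$, $d\ge3$, there are positive transport rules with all rates arbitrarily small.*

*Proof.* The product of circles of radii $\delta<1$ and $1/\delta$ has area $4\pi^2$ and $\gamma_1=\delta^2$. This proves Part 1.

For Part 2, close a cylinder of radius $\delta$ and length $1/\delta$ with smooth convex caps of area $O(\delta^2)$. By Eq. 2.1, the quadratic form of the generator is $\int|d(Ov)|^2$. The field $\sin(\pi\delta z)\partial_z$ on the cylinder, extended by zero, has Rayleigh quotient $\pi^2\delta^2$, while the area tends to $2\pi$.

For Part 3, take $U=a^{-1}dF$, where $F$ is a Möbius transformation of $S^d$ with scale factor $a$. Then $Q=a^2I$, so every rate is the mean of $a^2$. Along a degenerating family of dilations, $a\to0$ almost everywhere and $\int a^d$ is constant. Since $d>2$, it follows that $\int a^2\to0$. $\square$

## 5. Conclusion

On a closed surface with $\chi\ne0$, no positive transport rule preserves length in the continuous limit. We quantified this in two ways:

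1. The harmonic mean of the two decay rates is at least $2\pi|\chi|/|\mathcal M|$. A suitable rule attains this value on every such orientable surface, and LPD attains it only on round spheres.
2. If $\kappa$ has no zeros and $\operatorname{tr}Q\le\frac52|\kappa|$, the slower rate alone satisfies the same bound, with equality exactly when $\det Q=\kappa^2$ and $\bar D\mu=0$.

Without pinching, our results place the best constant $C$ in $\gamma_1|\mathcal M|\ge C|\chi|$ between $\pi$ and $2\pi$. We conjecture that it is $2\pi$, the value taken by the entire family in Proposition 4.7.

## References

[1] A. Almeida Gomez and J. Duque Franco. Data-driven diffusion processes on differential forms via the projected ambient connection Laplacian. *arXiv:2607.23192*, 2026.

[2] L. Arnold. *Random Dynamical Systems.* Springer, 1998.

[3] J. Bedrossian, A. Blumenthal, and S. Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. *Inventiones Mathematicae*, 227:429–516, 2022.

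[4] K. Burdzy, Z.-Q. Chen, and P. Jones. Synchronous couplings of reflected Brownian motions in smooth domains. *Illinois Journal of Mathematics*, 50:189–268, 2006.

[5] R.R. Coifman and S. Lafon. Diffusion maps. *Applied and Computational Harmonic Analysis*, 21(1):5–30, 2006.

[6] J. Daniel and B. Deroin. Lyapunov exponents of the Brownian motion on a Kähler manifold. *arXiv:1702.02551*, 2017.

[7] J. Eells and J.C. Wood. Restrictions on harmonic maps of surfaces. *Topology*, 15:263–266, 1976.

[8] A. Eskin, M. Kontsevich, M. Möller, and A. Zorich. Lower bounds for Lyapunov exponents of flat bundles on curves. *Geometry & Topology*, 22:2299–2338, 2018.

[9] S.N. Ethier and T.G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.

[10] L. Hörmander. Hypoelliptic second order differential equations. *Acta Mathematica*, 119:147–171, 1967.

[11] R. Kusner. Comparison surfaces for the Willmore problem. *Pacific Journal of Mathematics*, 138:317–345, 1989.

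[12] P. Lloyd. Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: non-existence of localized states. *Journal of Physics C*, 2:1717–1725, 1969.

[13] R. Roy. Band geometry of fractional topological insulators. *Physical Review B*, 90:165139, 2014.

[14] M. Salhov, G. Wolf, and A. Averbuch. Patch-to-tensor embedding. *Applied and Computational Harmonic Analysis*, 33(2):182–203, 2012.

[15] A. Singer and H.-T. Wu. Vector diffusion maps and the connection Laplacian. *Communications on Pure and Applied Mathematics*, 65(8):1067–1144, 2012.

[16] I. Steinwart and A. Christmann. *Support Vector Machines.* Springer, 2008.

[17] G. Wolf and A. Averbuch. Linear-projection diffusion on smooth Euclidean submanifolds. *Applied and Computational Harmonic Analysis*, 34(1):1–14, 2013.
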